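# Limits of Fast Optimal Transport through Lifted and Learned Slicers

Claude

*Autonomous unpublished manuscript*

## Abstract

The min-SWGG proxy matches two clouds of $n$ points by sorting them along the best direction. Its authors suggested improving it by first embedding the data in a higher dimension, and later works sort by a neural network. We quantify how much such changes can gain. We consider any family of orders on $\mathbb R^d$, fixed before the data are seen, whose pairwise comparisons have VC dimension at most $q\le n$. This includes linear slicers after an arbitrary embedding into $\mathbb R^q$, with a fixed rule for ties.

For $d\ge2$, every such family overestimates the Wasserstein distance by a factor at least $c_d(n/q)^{1-1/d}$ on some pair of clouds. A nonlinear family attains this order when $q\ge C_d\log(2n)$. On independent uniform samples of the cube, the expected squared cost is at least $c_d\,(nq\log(2n/q))^{-1/d}$. For $d\ge5$ and $q\ge n^{2/5}$, an explicit embedding attains this rate, logarithm included. A bounded approximation factor thus requires $q$ proportional to $n$, in the worst case for $d\ge2$ and on uniform samples for $d\ge3$.

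## 1 Introduction

On the real line, optimal transport (OT) between two clouds of $n$ points is solved by sorting. In $\mathbb R^d$, one can sort the clouds along a direction and match points of equal rank [2]. Mahey et al. [1] minimize the cost of this matching over the direction. The result, min-SWGG, bounds the Wasserstein distance (WD) from above and comes with a transport map.

They observe that the bound is exact when $d>2n$. Tanguy et al. [3] establish this for $d\ge 2n-1$ and points in general position. The conclusion of [1] therefore suggests embedding the data in a larger space before projecting. This raises a quantitative question: what can an embedding of dimension $q\ll n$ achieve?

**Nonlinear slicers.** Chapel et al. [4] and Liu et al. [5] replace the projection by a trained network and report better plans. Díaz Martín et al. [6] show that a Kantorovich–Rubinstein potential is an exact slicer for $W_1$. That slicer depends on the two measures, and its ties are resolved by a second transport problem. On the negative side, a linear projection cannot resolve the transverse coordinates of a continuous law [7]. This obstruction does not apply to nonlinear slicers.

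**Space-filling curves.** Sorting along the Hilbert curve is studied in [8, 9]. For a fixed curve, Li et al. [9] bound the cost between two samples of one compactly supported law by $O(n^{-1/(2d)})$ when $d\ge2$. This is an upper bound for a single order. We know of no earlier bound, from above or below, that gives the accuracy of an optimized nonlinear slicer as a function of its number of parameters.

**Contributions.** We measure a family of slicers by the VC dimension $q$ of its comparisons, and assume no continuity. The table gives the ratio between the best sorted cost and the WD, up to constants depending on $d$. For samples, it is the ratio of root mean squares.

| Data | Lower bound, all $q\le n$ | Matching construction |
|---|---|---|
| Worst case, $d\ge2$ | $(n/q)^{1-1/d}$ | a nonlinear family, if $q\ge C_d\log(2n)$ |
| Uniform samples, $d\ge3$ | $\Big(\dfrac{n/q}{\log(2n/q)}\Big)^{1/(2d)}$ | an embedding into $\mathbb R^q$, if $d\ge5$ and $q\ge n^{2/5}$ |

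The bound for samples extends to the estimation of any transport map whose target has a bounded density.

The proofs borrow several classical ideas. These are ghost samples [10], the alternation bound for indiscernible sequences from model theory [11], randomly shifted dyadic grids [12], and matching scale by scale in a dyadic partition [13].

**Outline.** Section 2 recalls the tools. Section 3 defines the lifted proxy and treats the worst case, and Section 4 treats random samples. Proofs are in Supp. A and B.

**Notations.** A cloud is a set of $n$ distinct points of $\mathbb R^d$, identified with its uniform measure. The norm $\|\cdot\|$ is Euclidean and $B(z,t)$ is the closed ball. Unless stated otherwise, the positive constants $c,C$, and those implicit in $\asymp$, depend only on $d$ and may change from line to line.

## 2 Background on Optimal Transport and Sorting

**Definition 2.1 (Wasserstein distance).** For two clouds $X,Y$,
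$$W_2^2(X,Y)=\min_{\pi}\frac1n\sum_{x\in X}\|x-\pi(x)\|^2,$$
where $\pi$ ranges over the bijections $X\to Y$.

For independent uniform samples of $[0,1]^d$, nearest-neighbor distances give $\mathbb E W_2^2\ge cn^{-2/d}$. For $d\ge3$, one has $\mathbb E W_2^2\asymp n^{-2/d}$ (see [14]).

**Sauer–Shelah lemma [10].** A class of binary functions with VC dimension at most $q$ has at most $(eK/q)^q$ restrictions to any set of at most $K$ inputs, for every $K\ge q$.

**Hilbert curve [15].** There is a measure-preserving surjection $H:[0,1]\to[0,1]^d$ such that
$$\|H(t)-H(t')\|\le 2\sqrt{d+3}\,|t-t'|^{1/d}.\tag{1}$$
Almost every point has a single preimage. Hence $t(x)=\min H^{-1}(x)$ is uniform on $[0,1]$ when $x$ is uniform on the cube.

For $N$ a power of two, the discrete curve is a numbering $\iota$ of $\{0,\dots,N-1\}^d$. Consecutive points are adjacent, and each aligned dyadic subcube receives an interval of numbers. It follows that
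$$\|z-z'\|_\infty\le4\,|\iota(z)-\iota(z')|^{1/d}.\tag{2}$$

## 3 Definition and worst-case behavior of lifted min-SWGG

A slicer affects the matching only through the order it induces, so we work with orders directly.

**Definition 3.1 (min-SWGG over a family).** Let $\mathcal F$ be a nonempty family of strict total orders on $\mathbb R^d$. We set
$$\mathsf M_{\mathcal F}^2(X,Y)=\min_{\prec\,\in\mathcal F}\ \frac1n\sum_{i=1}^n\|x_{(i)}-y_{(i)}\|^2,$$
where $x_{(1)}\prec\dots\prec x_{(n)}$ and $y_{(1)}\prec\dots\prec y_{(n)}$ list $X$ and $Y$.

**Definition 3.2 (Capacity).** The family $\mathcal F$ *shatters* $k$ pairs $(u_j,v_j)$ if the comparisons $u_j\prec v_j$ take all $2^k$ joint outcomes as $\prec$ ranges over $\mathcal F$. Its *capacity* is the supremum of such $k$, that is, the VC dimension of its comparisons.

A class of functions $f_\theta:\mathbb R^d\to\mathbb R$ defines a family by sorting values, with ties broken by one fixed total order. A *lift* is any map $\varphi:\mathbb R^d\to\mathbb R^q$. We write $\mathsf M_\varphi$ for the proxy given by $f_\theta=\langle\theta,\varphi\rangle$, $\theta\in\mathbb S^{q-1}$. The identity lift gives min-SWGG.

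**Proposition 3.3 (Lifts and networks).** A lift into $\mathbb R^q$ has capacity at most $q$. A ReLU architecture with $P\ge2$ parameters and $L$ layers has capacity $O(PL\log P)$. Some lift into $\mathbb R^{2n-1}$ satisfies $\mathsf M_\varphi=W_2$ on all pairs of clouds.

**Remark 3.4 (Scope).** The order may depend on $X$ and $Y$ in any way, but the family may not. If the lift is itself learned or built from the data, then $\mathcal F$ is the family of all reachable orders. We exclude breaking ties by solving a transport problem, since a constant slicer would then be exact.

We now give the two worst-case results. They are proved in Supp. A, together with Proposition 3.3.

**Theorem 3.5 (Worst-case lower bound).** Let $d\ge2$ and $1\le q\le n$. For every family $\mathcal F$ of capacity at most $q$, there are disjoint clouds $X,Y$ such that
$$\mathsf M_{\mathcal F}(X,Y)\ \ge\ \frac{2^{-21}}{d}\Big(\frac nq\Big)^{1-1/d}\,W_2(X,Y).$$

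The example consists of about $q$ distant grids. In each, one unit of mass must travel from a point $a$ to a point $b$. Optimal transport does this in small steps along a path. Sorting instead displaces every grid point that lies between $a$ and $b$ in the order. The capacity bound lets us choose the endpoints so that many points are displaced, whichever order is used.

**Theorem 3.6 (Sharpness in the worst case).** Let $d\ge2$. There is $C=C(d)$ such that, whenever $C\log(2n)\le q\le n$, some family $\mathcal F$ of capacity at most $q$ satisfies
$$\mathsf M_{\mathcal F}(X,Y)\le C\Big(\frac nq\Big)^{1-1/d}W_2(X,Y)\qquad\text{for all clouds }X,Y\subset\mathbb R^d.$$

The family consists of scaled and shifted Hilbert orders in which a few points are moved to the front. No bound on the diameter or the separation of the clouds is needed. The result concerns expressive power only, since the proof selects the order using an optimal matching.

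## 4 Lifted min-SWGG on random samples

The clouds of Theorem 3.5 are tailored to the family. We now show that a polynomial loss also occurs on ordinary samples. In this section, families have a Borel parametrization, so that the events considered are measurable.

### 4.1 A lower bound for every family

**Theorem 4.1 (Lower bound on samples).** Let $\mu,\nu$ be probability measures on $\mathbb R^d$ and let $T$ be a measurable map with $T_\#\mu=\nu$. Assume that, for some $s,\rho>0$, we have $\nu(B(z,t))\le\rho t^s$ for all $z$ and $t>0$. Let $X$ and $Y$ be independent i.i.d. samples of size $n$ from $\mu$ and $\nu$. Let $\mathcal F$ have capacity at most $q$, with $1\le q\le n$.

Then, with probability at least $1-Cq/n$, every order in $\mathcal F$ satisfies
$$\frac1n\sum_{i=1}^n\|T(x_{(i)})-y_{(i)}\|\ \ge\ c\,\Big(nq\log\frac{2n}q\Big)^{-1/(2s)}.$$
Here $c$ and $C$ depend only on $d,s,\rho$.

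A bounded density gives $s=d$, and smaller values of $s$ cover data of low intrinsic dimension. When $T$ is the Monge map, the theorem limits how well a sorted plan can estimate it. When $\mu=\nu$ and $T$ is the identity, it bounds $\mathsf M_{\mathcal F}$ from below.

The rate has a simple origin. An error of $(m/n)^{1/s}$ leaves about $m$ possible partners for each point. Ranks fluctuate like a random walk, so a fixed order succeeds with probability at most about $e^{-cn/m^2}$. Only comparisons between nearby points matter, and these have $(n/q)^{O(q)}$ outcomes. Success therefore requires $n/m^2\lesssim q\log(n/q)$. The proof is in Supp. B.1.

### 4.2 An optimal lift

**Theorem 4.2 (Upper bound on samples).** Let $d\ge5$ and $1\le q\le n$. There is a lift $\varphi:\mathbb R^d\to\mathbb R^q$, depending only on $n,q,d$, such that independent uniform samples of $[0,1]^d$ satisfy
$$\mathbb E\,\mathsf M_\varphi^2(X,Y)\le\begin{cases}C\,\big(nq\log(2n/q)\big)^{-1/d}&\text{if }q\ge n^{2/5},\\[2pt] C\,\big(nq/\log(2n)\big)^{-1/d}&\text{if }q<n^{2/5}.\end{cases}$$

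The lift cuts the Hilbert curve into about $q$ segments, and the direction $\theta$ translates each segment along the line. We look for two nearby segments along which the excess of $X$ over $Y$ evolves in opposite ways, and we interleave them. One parameter then cancels about $\log(n/q)$ fluctuations. The proof is in Supp. B.2.

**Corollary 4.3 (Optimal rate).** For independent uniform samples of $[0,1]^d$ and $1\le q\le n$, every family of capacity at most $q$ has $\mathbb E\,\mathsf M^2_{\mathcal F}\ge c\,(nq\log(2n/q))^{-1/d}$. If $d\ge5$ and $q\ge n^{2/5}$, then
$$\inf_{\varphi:\mathbb R^d\to\mathbb R^q}\frac{\mathbb E\,\mathsf M^2_\varphi(X,Y)}{\mathbb E\,W_2^2(X,Y)}\asymp\Big(\frac{n/q}{\log(2n/q)}\Big)^{1/d}.$$

For large $n/q$, the first claim follows from Theorem 4.1. For bounded $n/q$, it follows from $\mathsf M_{\mathcal F}\ge W_2$. Theorem 4.2 and the rate of $\mathbb EW_2^2$ then give the second claim.

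## 5 Conclusion

Lifting can reduce the cost of min-SWGG, and we have determined the best rate on uniform samples for $d\ge5$ and $q\ge n^{2/5}$. In fixed dimension $d\ge2$, however, no lift or network of capacity $o(n)$ approximates the WD within a constant factor on all clouds. For $d\ge3$, this already fails on uniform samples. A dimension linear in $n$, which [1] uses for exactness, is thus needed even for coarse approximation.

Two questions remain open. The family of Theorem 3.6 is not given by a lift, and we do not know whether lifts can attain the same worst-case factor. On samples, we prove no matching upper bound for $d\le4$. For $d\ge5$ and $q<n^{2/5}$, our bounds on the squared cost differ by a factor $(\log n)^{2/d}$.

## A Proofs related to Section 3

We use the following decomposition twice. View an optimal matching as a directed graph on $X\cup Y$. Its components are loops and paths, since a longer cycle could be replaced by loops at a lower cost. Each path starts in $X\setminus Y$, ends in $Y\setminus X$, and has its other vertices in $X\cap Y$.

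### A.1 Proof of Proposition 3.3

Label each pair $(u_j,v_j)$ so that the tie rule puts $v_j$ first. Then $u_j\prec v_j$ if and only if $f_\theta(v_j)-f_\theta(u_j)>0$.

For a lift, any $q+1$ vectors $w_j=\varphi(v_j)-\varphi(u_j)$ satisfy a relation $\sum a_jw_j=0$ with some $a_j>0$. No $\theta$ can have $\langle\theta,w_j\rangle>0$ exactly when $a_j>0$, so these pairs are not shattered.

For a network, $f_\theta(v)-f_\theta(u)$ is computed from $(u,v)$ by a ReLU network with $O(P)$ parameters and $O(L)$ layers. The signs of such networks have VC dimension $O(PL\log P)$ [16].

Finally, take an injection $g:\mathbb R^d\to\mathbb R$ and $\varphi=(g,g^2,\dots,g^{2n-1})$. Polynomial interpolation realizes every order of $X\cup Y$. Listing the loops and paths one after another, each path in its own order, yields the optimal matching. ∎

### A.2 Proof of the worst-case lower bound (Theorem 3.5)

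Throughout, $\mathcal F$ has capacity at most $q$.

**Lemma A.1 (Endpoints).** Let $G_1,\dots,G_L\subset\mathbb R^d$ have $N\ge32$ points each, with $L\ge16q$. There are distinct $a_\ell,b_\ell\in G_\ell$ such that every order in $\mathcal F$ satisfies
$$\sum_\ell\#\{z\in G_\ell:\ z\text{ lies strictly between }a_\ell\text{ and }b_\ell\}\ge LN/128.$$

*Proof.* In each $G_\ell$, independently draw a uniform ordered tuple of 32 distinct points, and call the first two $a_\ell,b_\ell$. Say that $\ell$ is *tight* for an order if $a_\ell,b_\ell$ are consecutive among these 32 points. Let $\mathcal E$ be the event that some order in $\mathcal F$ has at least $L/2$ tight indices.

Condition on the unordered 32-point sets. For a fixed order, the indices are tight independently with probability $1/16$. So at least half are tight with probability at most $2^L16^{-L/2}=2^{-L}$. Only $496L$ comparisons are involved. By Sauer–Shelah and $L/q\ge16$,
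$$\mathbb P(\mathcal E)\le\big(496e\,(L/q)\,2^{-L/q}\big)^q<1/2 .$$

Suppose the lemma fails. Condition instead on all the $a_\ell,b_\ell$, and choose an order that violates the inequality. Its expected number of non-tight indices is at most $\frac{30}{N-2}\cdot\frac{LN}{128}\le L/4$. Markov's inequality gives $\mathbb P(\mathcal E)\ge1/2$, a contradiction. ∎

The next lemma takes the place of continuity. It is a finite form of the alternation argument in [11].

**Lemma A.2 (Twins).** Let $U_1,\dots,U_L\subset\mathbb R^d$ be finite and let $\eta>0$. There are vectors $v_\ell\ne v'_\ell$ of norm at most $\eta$ with the following property. Each order in $\mathcal F$ is preserved by the translation $U_\ell+v_\ell\to U_\ell+v'_\ell$ for all but at most $q$ indices $\ell$.

*Proof.* Let $V$ be a large finite subset of $B(0,\eta)$. A tuple $w\in V^L$ and an order in $\mathcal F$ induce an order on each $U_\ell$, through its copy $U_\ell+w_\ell$. Color $w$ by the set of all $L$-tuples of orders obtained in this way. The number of colors is bounded independently of $V$. By the product Ramsey theorem [17], if $V$ is large enough, some box $\prod_\ell\{v_\ell,v'_\ell\}$ with $v_\ell\neq v_\ell'$ is monochromatic.

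Suppose one order differs on the two copies of $U_\ell$ for $q+1$ indices. In each of these $U_\ell$, choose a pair on which it differs. As $w$ runs over the box, this order produces all $2^{q+1}$ outcomes on the chosen pairs. All corners have the same color, so $\mathcal F$ produces all these outcomes at the single corner $(v_\ell)_\ell$. It then shatters $q+1$ pairs, a contradiction. ∎

**Parameters.** Since $\mathsf M_{\mathcal F}\ge W_2$, we may assume $(n/q)^{1-1/d}\ge2^{21}d$. Put
$$L=512q,\qquad N=\lfloor n/(2L)\rfloor,\qquad r=\lceil N^{1/d}\rceil\le2N^{1/d}.$$
Then $N\ge n/(4L)=2^{-11}n/q$. Hence $N^{1-1/d}\ge1024d$ and $dr\le N/512$.

**Construction.** Let $G_1,\dots,G_L$ be translates of an $N$-point subset of $\{0,\dots,r-1\}^d$. For each ordered pair of distinct $a,b\in G_\ell$, fix a shortest path from $a$ to $b$ along unit lattice edges. It has length at most $dr$ and contains at most $dr$ lattice points. Place points $p_0=a,p_1,\dots,p_N=b$ on it, equally spaced in arc length.

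Let $U_\ell$ consist of $G_\ell$ and these points, for all choices of $a,b$. Let $U_0$ be any $n$-point set. Position the clusters $U_0,\dots,U_L$ at mutual distances at least $n$.

Choose $\eta$ so that $2\eta$ is smaller than $dr/N$ and than every distance between distinct points of $\bigcup U_\ell$. Apply Lemma A.2 to $U_1,\dots,U_L$. Then apply Lemma A.1 to the sets $G_\ell+v_\ell$, obtaining endpoints $a_\ell+v_\ell$ and $b_\ell+v_\ell$.

Let $Z_\ell$ consist of the $N+1$ points on the path from $a_\ell$ to $b_\ell$, together with the points of $G_\ell$ off that path. Set
$$X_\ell=(Z_\ell\setminus\{b_\ell\})+v_\ell,\qquad Y_\ell=(Z_\ell\setminus\{a_\ell\})+v'_\ell .$$
These two sets have equal size, at most $2N$. Complete $X=\bigcup X_\ell$ and $Y=\bigcup Y_\ell$ to size $n$ with a set $X_0\subset U_0$ and its translate $Y_0=X_0+\eta e_1$. By the choice of $\eta$, the clouds are disjoint.

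**Optimal cost.** Match the copy of $p_i$ to the copy of $p_{i+1}$, and every other point to its twin. No point moves by more than $dr/N+2\eta$. Hence $W_2(X,Y)\le2dr/N$.

**Sorted cost.** Fix an order in $\mathcal F$. If its matching joins two clusters, the total squared cost is at least $(n-1)^2\ge LN$. Otherwise it restricts to the sorted matching of $X_\ell$ with $Y_\ell$ for each $\ell$.

Consider an index $\ell$ for which the two copies of $U_\ell$ are ordered alike. Let $z\in G_\ell$ be off the path and strictly between $a_\ell$ and $b_\ell$ in this common order. Exactly one of $a_\ell,b_\ell$ precedes $z$. So the two copies of $z$ have different ranks in $X_\ell$ and $Y_\ell$, and are not matched together. Every other point of $Z_\ell$ is at distance at least 1 from $z$. Thus $z+v_\ell$ moves by at least $1-2\eta\ge1/2$.

By the two lemmas, the number of such points is at least
$$LN/128-qN-Ldr\ \ge\ LN/256 .$$
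Since $n\le4LN$, we obtain $\mathsf M_{\mathcal F}(X,Y)\ge1/64$. Therefore
$$\frac{\mathsf M_{\mathcal F}(X,Y)}{W_2(X,Y)}\ge\frac N{128\,dr}\ge\frac{N^{1-1/d}}{256\,d}\ge\frac{2^{-19}}d\Big(\frac nq\Big)^{1-1/d}.\qquad∎$$

### A.3 Proof of sharpness (Theorem 3.6)

**The family.** Fix an integer $1\le r\le n$ and a power of two $N\in[n/r,2n/r)$. For a scale $h\in2^{\mathbb Z}$, define $\kappa_h(x)\in\mathbb Z^d$ by $\kappa_h(x)_i=\lfloor x_i/h+1/2\rfloor$. Partition $\mathbb Z^d$ into *blocks* $Nb+\{0,\dots,N-1\}^d$, $b\in\mathbb Z^d$.

For a shift $a\in\{0,\dots,N-1\}$, give $x$ the address $\kappa_h(x)+(a,\dots,a)$. The order $\prec_{h,a}$ compares points by three successive keys:

1. the block of the address, lexicographically;
2. the Hilbert number $\iota$ of the address within its block;
3. the point itself, lexicographically.

Let $\mathcal F$ contain every order obtained from some $\prec_{h,a}$ by moving at most $t=14dr$ points to the front, in any order.

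**Capacity.** Consider a pair $(u,v)$ and put $\delta_i=|u_i-v_i|$. Call $h$ *critical* for the pair if, for some $i$, one of the following holds:

- $\delta_i/N\le h\le2\delta_i$;
- $h>2\delta_i$ and $\kappa_h(u)_i\ne\kappa_h(v)_i$.

For each $i$, the second case occurs for at most one scale. Indeed, it requires an odd multiple of $h/2$ between $u_i$ and $v_i$, and the odd multiples of $h/2$ and of $h'/2$ are at least $h/2$ apart when $h'>h$. So a pair has at most $d(\log_2N+3)$ critical scales.

At a noncritical scale, the two addresses agree in every coordinate with $h>2\delta_i$. In every other coordinate, $h<\delta_i/N$, so the block indices differ with the sign of $u_i-v_i$. The comparison then depends only on the set $\{i:h<\delta_i/N\}$, and not on $a$. On $k$ pairs, the number of outcomes of the orders $\prec_{h,a}$ is therefore at most
$$kd(\log_2N+3)N+kd+1\le5kdN^2.$$

Suppose $\mathcal F$ shatters $k\ge t$ pairs. They form a forest on at most $2k$ vertices, since no order orients a cycle cyclically. There are at most $(2ek/t)^t$ choices for the moved vertices, and at most $2^t$ orientations of the edges among them. Hence
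$$2^k\le(4ek/t)^t\cdot5kdN^2,$$
which implies $k\le C_1(r+\log(2n))$ for some $C_1=C_1(d)\ge1$.

**Choice of the order.** Let $w=W_2(X,Y)$. The case $w=0$ is trivial, so take $h\in[w,2w)$ and put $D=Nh$. Decompose an optimal matching into loops and paths. Its edges have total length at most $nw$ and total squared length $nw^2$. Call a path *long* if its length exceeds $D$, and *short* otherwise.

Cut each long path into pieces. A piece ends at the first vertex where its length reaches $D$, or at the end of the path. Mark the endpoints of all pieces. A long path of length $\lambda$ receives at most $\lambda/D+2\le3\lambda/D$ marks, so there are at most $3nw/D\le3r$ marks in total.

For a short path $P$ with endpoints $x_P,y_P$, put $\delta_P=\|\kappa_h(x_P)-\kappa_h(y_P)\|_1$. Then $\sum_P\delta_P\le d(nw/h+n)\le2dn$. Choose $a$ uniformly. For $2^j\le N$, the two addresses lie in different aligned dyadic cubes of side $2^j$ with probability at most $2^{-j}\delta_P$. This has two consequences.

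- The expected number of short paths whose endpoints lie in different blocks is at most $2dn/N\le2dr$.
- Over the other short paths, the expected sum of the differences of Hilbert numbers is at most
$$\sum_P\sum_{j\ge0:\,2^j<N}2^{(j+1)d}\,2^{-j}\delta_P\le CnN^{d-1}.$$

By Markov's inequality, some $a$ makes both quantities at most three times these bounds. Fix it, and mark both endpoints of each short path that the blocks separate. There are now at most $3r+12dr\le t$ marks. Move the marked points to the front, path after path, each in its own order.

**Cost of the marked points.** Sorting matches consecutive marks of each path. A piece of length $\lambda$ whose last edge has length $e$ satisfies $\lambda\le D+e$, hence $\lambda^2\le2D\lambda+e^2$. A short path satisfies $\lambda^2\le D\lambda$. The total squared cost is thus at most
$$2Dnw+nw^2\le5Nnw^2.$$

**Cost of the other points.** Among unmarked points, match each point of $X\cap Y$ to itself and each $x_P$ to $y_P$. This matching stays within blocks. Every block is therefore balanced, and the sorted matching also stays within blocks.

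Within a block, sorting minimizes the sum of the absolute differences of Hilbert numbers. That sum is therefore at most $CnN^{d-1}$ for the sorted matching. By (2), a pair whose numbers differ by $j$ has squared length at most $Ch^2(1+j^{2/d})$. Since $2/d\le1$, Jensen's inequality bounds the total by $Cnh^2N^{2-2/d}$.

As $N\le N^{2-2/d}$, we get $\mathsf M_{\mathcal F}\le CN^{1-1/d}w$. Finally take $r=\lfloor q/(2C_1)\rfloor$. If $q\ge4C_1\log(2n)$, then $r\ge1$, the capacity is at most $q$, and $N\le Cn/q$. ∎

## B Proofs related to Section 4

### B.1 Proof of the lower bound on samples (Theorem 4.1)

**Lemma B.1 (Tracking).** Let $\tau_i$ be the position of the $i$-th success in an infinite sequence of fair coin tosses. Let $A_1,\dots,A_n$ be fixed sets of at most $m$ positions, where $m\ge1$ is an integer and $g=64m^2\le n$. Then
$$\mathbb P\big(\#\{i\le n:\tau_i\in A_i\}\ge n/2\big)\le32\,g\,2^{-n/g}.$$

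*Proof.* The increment $\tau_{i+g}-\tau_i$ is independent of the past. It equals $t\ge g$ with probability
$$\binom{t-1}{g-1}2^{-t}\le\frac1{2\sqrt t}\le\frac1{16m}.$$
So, given $\tau_1,\dots,\tau_i$, the event $\tau_{i+g}\in A_{i+g}$ has probability at most $1/16$.

If $\tau_i\in A_i$ for at least half of all indices, the same holds within some residue class modulo $g$. A class has $k\ge n/g-1$ elements. Ignoring its first element, the probability for this class is at most $2^k16^{-(k/2-1)}=16\cdot2^{-k}$. Sum over the $g$ classes. ∎

**Setting.** Write $N=n/q$. By enlarging $C$, we may assume that $N$ exceeds any given constant. For a small constant $c_1\le1/8$ chosen below, define $m$, $\varepsilon$ and $J$ by
$$m=\big\lfloor c_1\sqrt{N/\log N}\big\rfloor,\qquad\rho\varepsilon^s=\frac m{32n},\qquad J=2dm^3 .$$
Call a matching *accurate* if the sum of $\|T(x)-y\|$ over its pairs is at most $n\varepsilon/8$. Since $\varepsilon\ge c(nq\log N)^{-1/(2s)}$, it suffices to show that an accurate sorted matching exists with probability at most $C/N$.

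Draw a pool $P$ of $2n$ i.i.d. points from $\nu$, independently of $X$. Generate $Y$ as a uniform $n$-element subset of $P$.

**Two typical properties.** Call $x\in X$ *crowded* if $B(T(x),\varepsilon)$ contains more than $m$ points of $P$. Given $P$, the expected number of such pool points is $\sum_{p\in P}\nu(B(p,\varepsilon))\le m/16$. So, given $P$, the points of $X$ are crowded independently, each with probability at most $1/16$. By Chebyshev's inequality, at most $n/8$ of them are crowded, except with probability $16/n$.

Call two points of $P$ *close* if their distance is at most $\sqrt dJ\varepsilon$. Call two points of $X$ close if their images under $T$ are within that distance. The expected number of close pairs is at most $\frac52n^2\rho(\sqrt dJ\varepsilon)^s\le nm(\sqrt dJ)^s$. Except with probability $1/N$, there are at most $K=Nnm(\sqrt dJ)^s$ close pairs.

Fix $X$ and $P$ with both properties. A *pattern* is the outcome of an order of $\mathcal F$ on all close pairs. By Sauer–Shelah and $m\le N$, there are at most $(eK/q)^q\le N^{Cq}$ patterns, with $C$ independent of $c_1$.

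**Certificates.** Consider the $J$ grids of half-open cubes of side $J\varepsilon$, shifted by $j\varepsilon(1,\dots,1)$ for $0\le j<J$. Two points at distance $\lambda$ are separated by at most $d(\lambda/\varepsilon+1)$ of these grids. So for an accurate matching, some grid separates $T(x)$ from $y$ for at most $2dn/J=n/m^3$ pairs.

A *certificate* consists of a grid, a pattern, and two sets $E\subset X$ and $E'\subset P$, each of size at most $n/m^3$. The number of certificates is at most
$$J\,N^{Cq}\,(2em^3)^{2n/m^3}.$$

A certificate determines a list of $X\setminus E$ and a list of $P\setminus E'$. Group the points by grid cell, using $T(x)$ for $x\in X$, and take the cells in lexicographic order. Within a cell, all pairs in either list are close, so the pattern orders them.

For $S\subset P$, let $x'_i$ and $y'_i$ be the $i$-th elements of $X\setminus E$ and $S\setminus E'$ in these lists. Call $i$ a *hit* if both exist, $x_i'$ is not crowded, and $\|T(x'_i)-y'_i\|\le\varepsilon$. The certificate *accepts* $S$ if there are at least $n/2$ hits.

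Suppose an order in $\mathcal F$ matches $X$ accurately with $Y$. Take its pattern and a grid as above, and let $E,E'$ be the endpoints of the separated pairs. The remaining pairs stay within cells and preserve the order in each cell. They are therefore exactly the pairs $(x'_i,y'_i)$ for $S=Y$. At most $n/8$ of them have error above $\varepsilon$, and at most $n/8$ involve a crowded point. Since $n/m^3\le n/8$, this certificate accepts $Y$.

**Union bound.** Fix a certificate, and let $S$ contain each point of $P$ independently with probability $1/2$. Read the coin tosses in the order of the list of $P\setminus E'$, and extend them to an infinite sequence. A hit at $i$ requires $\tau_i$ to lie in a fixed set of at most $m$ positions, so Lemma B.1 applies.

The law of $Y$ is that of $S$ conditioned on $|S|=n$, an event of probability at least $1/(2n+1)$. An accurate sorted matching thus exists with probability at most
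$$(2n+1)\cdot32g\cdot J\,N^{Cq}\,(2em^3)^{2n/m^3}\,2^{-n/(64m^2)} .$$
Since $n=qN\le N^q$, the first four factors are together at most $N^{C_2q}$, with $C_2$ independent of $c_1$. For $m$ above an absolute constant, the last two are together at most $e^{-n/(200m^2)}\le N^{-q/(200c_1^2)}$.

Choose $c_1$ so that $1/(200c_1^2)\ge C_2+1$, and then take $N$ large enough. The bound is at most $1/N$, and the total failure probability is at most $18/N$. ∎

### B.2 Proof of the upper bound on samples (Theorem 4.2)

We may assume that $n$ is large. Put $\alpha=2/d\le2/5$. Through $t(x)$, regard $X$ and $Y$ as uniform samples of $[0,1)$. By (1), it suffices to find a direction for which the average $\mathcal C$ of $|t-t'|^\alpha$ over matched pairs is small.

**The lift.** Let $R$ be the power of two in $(q/2,q]$, and put
$$N=n/R,\qquad k=\Big\lceil\frac{\log(2N)}{100}\Big\rceil,\qquad K=Rk,\qquad m=\big\lceil\sqrt{N/k}\,\big\rceil,$$
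with the natural logarithm. Then $N/k\le m^2\le4N/k$ and $28^k\le CN^{1/25}$.

Split $[0,1)$ into $R$ equal half-open *rows*, and each row into $k$ equal half-open *chunks*. With $t=t(x)$, define
$$\varphi(x)=\big(t+\lfloor Kt\rfloor/K,\ \mathbf 1_{\text{row }2}(t),\dots,\mathbf 1_{\text{row }R}(t)\big).$$
Pad with zeros to dimension $q$, and set $\varphi=0$ outside the cube.

The first coordinate leaves a gap of one chunk after each chunk. The other coordinates translate the rows independently, up to a common translation. A suitable direction therefore lists the rows in any order. It can also interleave any disjoint pairs of rows $A,A'$, listing their chunks as $A_1,A'_1,\dots,A_k,A'_k$. Almost surely, these directions produce no ties.

**Cost of a listing.** As the points are read in order, call *load* the number of points of $X$ read so far minus the number of points of $Y$. Suppose the order lists the intervals $I$ of a partition one after another, each from left to right. Let $\ell_I$ be the largest absolute load during $I$, including its start and end. Let $\Delta_I$ bound $|t-t'|$ for the matched pairs whose earlier point lies in $I$. Then
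$$\mathcal C\le\Big(\frac1n\sum_I|I|\,\ell_I\Big)^\alpha+\frac1n\sum_I\ell_I\Delta_I^\alpha.\tag{3}$$
Indeed, the absolute load counts the matched pairs of which exactly one point has been read. The pairs contained in $I$ thus have total length at most $|I|\ell_I$, and Jensen's inequality gives the first term. At most $\ell_I$ pairs start in $I$ and end later, which gives the second.

**Fluctuations.** For an interval $I$, let $D_I=|X\cap I|-|Y\cap I|$. Let $D_I^*$ be the maximum of $|D_{I'}|$ over the initial segments $I'$ of $I$.

In the *Poisson model*, $X$ and $Y$ are independent Poisson processes of intensity $n$. Our model is the Poisson model conditioned on $|X|=|Y|=n$, an event of probability at least $c/n$. Moreover, on an interval of length $p\le1/2$, the law of our samples has a bounded density with respect to the Poisson model. For one sample with $j$ points in the interval, this density is
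$$\frac{\mathbb P(\mathrm{Poi}(n(1-p))=n-j)}{\mathbb P(\mathrm{Poi}(n)=n)},$$
which Stirling's formula bounds by an absolute constant.

In the Poisson model, $\mathbb Ee^{\lambda D_I}\le e^{2v\lambda^2}$ for $|\lambda|\le1$ and $v\ge n|I|$. Doob's inequality then gives
$$\mathbb P(D_I^*\ge u)\le2\exp\big(-\min(u^2/(8v),\,u/2)\big).$$
Let $B$ be the maximum of $D_A^*$ over the rows $A$. The two comparisons show that, in our model,
$$\mathbb E(D_I^*)^9\le Cm^9\ \text{ for each chunk if }R\ge2,\qquad\mathbb P(B>B_0)\le n^{-2},\tag{4}$$
where $B_0=C(\sqrt{N\log n}+\log n)$.

Any collection of rows with $\sum D_A=0$ can be listed *greedily*: whenever the load is nonzero, take next a row whose $D_A$ has the opposite sign. The absolute load then stays at most $B$ between rows, and at most $2B$ within them.

**The case $q<n^{2/5}$.** List all rows greedily, and put $\beta=\sqrt{\log n/(nR)}\le1$. By (3) with $\Delta_I=1$, and by (4),
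$$\mathbb E\,\mathcal C\le C(\beta^\alpha+R\beta)+n^{-2}.$$
Here $R\beta^{1-\alpha}\le R\beta^{3/5}=R^{7/10}(\log n/n)^{3/10}\le C$. So $\mathbb E\,\mathcal C\le C\beta^\alpha$, as claimed.

From now on $q\ge n^{2/5}$. Since $m/n\asymp(nq\log(2n/q))^{-1/2}$, the goal is $\mathbb E\,\mathcal C\le C(m/n)^\alpha$.

**Signatures.** For a row $A$, put $S_j=D_{A_1}+\dots+D_{A_j}$. Let $u_j$ be the integer nearest to $S_j/m$, with halves rounded toward zero, and let $u_0=0$. The *signature* of the row is $\sigma=(u_1,\dots,u_k,S_k)$.

In the Poisson model, signatures are i.i.d. with a law $\pi$. Exchanging $X$ and $Y$ shows that $\pi(\sigma)=\pi(-\sigma)$. We claim that
$$\Gamma:=\Big(\sum_\sigma\sqrt{\pi(\sigma)}\Big)^2\le2m\,28^k.\tag{5}$$
To see this, let $w(\sigma)=\prod_j\big(1+(u_j-u_{j-1})^2\big)$. It is at most $\prod_j(3+2D_{A_j}^2/m^2)$. The $D_{A_j}$ are independent with second moment at most $2m^2$, so $\mathbb Ew\le7^k$. Given $u_k$, the value $S_k$ has at most $m+1$ possibilities. Since $\sum_{z\in\mathbb Z}(1+z^2)^{-1}\le4$, we get $\sum_\sigma1/w(\sigma)\le2m4^k$. Cauchy–Schwarz gives (5).

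**Pairing the rows.** Process the dyadic intervals of lengths $2/R,4/R,\dots,1/2$, smallest first. In each, pair unpaired rows of opposite signatures for as long as possible.

Consider a dyadic interval of length at most $1/2$ containing $v$ rows, of which $n_\sigma$ have signature $\sigma$. Once it has been processed, it contains at most $1+\frac12\sum_\sigma|n_\sigma-n_{-\sigma}|$ unpaired rows. In the Poisson model, $\mathbb E(n_\sigma-n_{-\sigma})^2\le2v\pi(\sigma)$, so this number has expectation at most $2\sqrt{v\Gamma}$. The density bound transfers the estimate to our model, up to a constant.

After the intervals of length $2^{-j}$ have been processed, the expected fraction of unpaired rows is therefore at most $C\min(1,\sqrt{2^j\Gamma/R})$.

For a paired row $A$, let $\Delta_A$ be the length of the interval in which it was paired. Such a row was still unpaired at the previous scale. With $\gamma=9\alpha/8<1/2$, summing two geometric series gives
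$$\mathbb E\frac1R\sum_{A\text{ paired}}\Delta_A^\gamma\le C\sum_{j\ge1}2^{-j\gamma}\min\big(1,\sqrt{2^j\Gamma/R}\big)\le C(\Gamma/R)^\gamma.\tag{6}$$
Let $\xi$ be the fraction of rows that are never paired, so that $\mathbb E\xi\le C\sqrt{\Gamma/R}$. By (4) and $B\le n$,
$$Q:=\mathbb E(B\xi)\le C\sqrt{N\Gamma/R}\,\log n.\tag{7}$$

**The order and its cost.** List the pairs one after another, each interleaved. Then list the remaining rows greedily. This is possible because each pair has total discrepancy zero. For the same reason, the points of a pair of rows are matched among themselves.

In a pair $A,A'$, the rounded sums cancel. The absolute load is thus at most $m$ at the start of $A_j$, and at most $m+D_{A_j}^*+D^*_{A'_j}$ during $A_j$ and $A'_j$.

Apply (3), taking as intervals the chunks of the paired rows and the whole unpaired rows. The first sum satisfies $\mathbb E\sum_I|I|\ell_I\le C(m+Q)$. In the second sum, the unpaired rows contribute at most $2RQ$ in expectation. The paired rows contribute at most
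$$\mathbb E\sum_{A\text{ paired}}\sum_{j=1}^k(m+2D^*_{A_j})\Delta_A^\alpha\le CKm\,(\Gamma/R)^\alpha,$$
by Hölder's inequality with exponents $9$ and $9/8$, together with (4) and (6). With Jensen's inequality, we obtain
$$\mathbb E\,\mathcal C\le C\Big(\frac{m+Q}n\Big)^\alpha+C\,\frac{Km}n\Big(\frac\Gamma R\Big)^\alpha+\frac{2RQ}n .$$

We bound the three terms using (5), (7), $28^k\le CN^{1/25}$, $R\ge n^{2/5}/2$ and $m\le Cn^{3/10}$.

*First term.* Since $N\le km^2$,
$$Q/m\le C\sqrt{k\,28^km/R}\,\log n\le C\,n^{-3/100}(\log n)^{3/2}\le C.$$

*Second term.* Since $K/n\le4/m^2$, $1/R\le km^2/n$ and $2-1/\alpha\le-1/2$,
$$\frac{Km}n\Big(\frac\Gamma R\Big)^\alpha\le C\Big(\frac mn\Big)^\alpha\big(k\,28^km^{-1/2}\big)^\alpha\le C\Big(\frac mn\Big)^\alpha,$$
where the last step uses $\sqrt m\ge(N/k)^{1/4}$.

*Third term.* Since $1/2-\alpha\ge1/10$,
$$\frac{RQ}n\le C\sqrt{\frac\Gamma n}\,\log n\le C\Big(\frac mn\Big)^\alpha n^{-7/100+1/50}\log n\le C\Big(\frac mn\Big)^\alpha .$$

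Hence $\mathbb E\,\mathcal C\le C(m/n)^\alpha$, which completes the proof. ∎
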